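\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\sgn}{sign}

\begin{document}
\title{When Can the Adversarial Discrepancy Be Computed?\\
Convergence and Uncomputability in Linear-Index Panel Models with Stationary Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Botosaru, Loh, and Muris (2026) describe identified sets as the zeros of an adversarial discrepancy function, which they bound by finite linear programs. They leave open whether such bounds can always be made tight. We study this question for panel models with finitely many observable values, indices that are affine with rational coefficients in fixed effects and in current and past errors, and error distributions restricted only by stationarity. With one scalar error per period, finite linear programs converge to the discrepancy from both sides, and the discrepancy is also computable under sequential exogeneity. With vector errors, it is computable for two periods or under joint stationarity. With vector errors, three periods, and Manski's marginal stationarity, no algorithm approximates it in general. We construct one model, with errors of very large dimension, and one data distribution for which the identified set of a scalar parameter is a half-line with an uncomputable endpoint. Every excluded value misses the data by at least a fixed distance in total variation, yet no computable test is both uniformly valid and consistent.
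\end{abstract}

\noindent\textbf{Keywords:} partial identification; nonlinear panel models; stationarity; linear programming; computability.\\
\textbf{JEL:} C14, C23, C61, C63.

\section{Introduction}

\subsection{Motivation and approach}

Botosaru, Loh, and Muris (2026), henceforth BLM, reduce identification in a large class of latent-variable models to one number. Their \emph{adversarial discrepancy function} (ADF) is the total variation (TV) distance from the distribution of the data to the set of distributions that the model generates at $\theta$. When the data take finitely many values, BLM bound the ADF from above by giving the latent variables finite support, and from below by a dual certificate. They do not claim that the two bounds meet, and their algorithm may leave a parameter value undecided.

This paper asks whether the bounds can be made to meet, by their method or by any other. The answer determines whether a general characterization of the identified set can become a general procedure for finding it.

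We study threshold-crossing panel models under the stationarity restriction of Manski (1987): given the fixed effects and the covariates, the error has the same unspecified distribution in every period. The indices are affine in the latent variables, so optimization over the latent space is a finite task. The difficulty lies in the infinitely many moment equalities that express stationarity. If each index contains one period's error, as in BLM's example with sequential exogeneity, one can cut the support of the errors at the thresholds and work with cell probabilities. This reduction is no longer exact when an index combines errors from different periods, as happens with lagged latent indices or moving-average errors.

The dimension of the errors turns out to be decisive. On the line, symmetric noise whose log-magnitude is uniform on a long interval has almost the same distribution after rescaling. Such noise can absorb discrepancies between marginal distributions that are too fine for any finite partition to detect. In the plane, no nonzero noise is almost invariant under all linear maps. With vector errors, stationarity can therefore impose exact nonlinear relations on the fixed effects. It can force one real-valued fixed effect to be the product of two others, and it can force a fixed effect to be an integer. These two relations encode Diophantine equations.

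\subsection{Contributions}

Throughout, the observables take finitely many values and the indices have rational coefficients.

The first contribution is a convergence theorem. With scalar errors and conditional stationarity, one sequence of finite linear programs increases to the ADF and another decreases to it (Theorem~\ref{thm:scalar}). Every parameter value outside the identified set is thus excluded after finitely many steps. The theorem allows any number of periods and fixed effects and any affine dependence on past errors. It needs no bounded support, moments, or continuity of the error distribution. The ADF is also computable under sequential exogeneity. For errors of any dimension, a simpler argument gives an explicit error bound under joint stationarity, which includes conditional stationarity with two periods (Theorem~\ref{thm:joint}).

The second and main contribution is an impossibility theorem. There is a three-period system of binary outcomes with fixed effects and conditionally stationary vector errors whose ADF no algorithm can approximate (Theorem~\ref{thm:main}). The model and the data distribution are fixed, and only a scalar intercept $\theta$ varies. The ADF is zero for $\theta<\omega$ and at least a constant $\kappa>0$ for $\theta\ge\omega$, where $\omega$ can be Chaitin's halting probability. All latent variables are real-valued, and their support is unrestricted. So the absence of a general convergence theorem in BLM cannot be remedied by a better algorithm.

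The third contribution concerns inference. In that model, a computable test with uniform asymptotic size control is inconsistent against a whole interval of false values (Corollary~\ref{cor:inf}), although each of them is at distance at least $\kappa$ from the data.

Theorem~\ref{thm:main} is a worst-case result. Its errors have very large dimension, and the distributions that rationalize the data are singular, as stationarity permits. It does not apply to BLM's six examples. Theorem~\ref{thm:scalar} gives no rate of convergence, and it concerns the programs defined below rather than BLM's rule for selecting rows and columns.

\subsection{Related literature}

\paragraph{Identification.}
General characterizations of identified sets in latent-variable models include Ekeland, Galichon, and Henry (2010), Schennach (2014), and BLM. For panels, Chesher, Rosen, and Zhang (2026) project out the fixed effect, and Bei, Chesher, and Rosen (2026) derive all observable implications of binary response models with a known error distribution. Sharp results under stationarity include Khan, Ponomareva, and Tamer (2023), Mbakop (2023), and Gao and Wang (2024). In the last three papers, the past enters the index through observed variables.

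\paragraph{Computation.}
Honor\'e and Tamer (2006) and Chernozhukov, Fern\'andez-Val, Hahn, and Newey (2013) compute bounds with finitely supported fixed effects. Torgovitsky (2019) and Gu, Russell, and Stringham (2025) give conditions for exact finite representations. Standard convergence results for semi-infinite programs use compactness and continuity (Hettich and Kortanek, 1993), and both fail here.

Undecidability is known for piecewise affine dynamics (Blondel et al., 2001) and for inequalities between graph densities (Hatami and Norine, 2011). Those results concern exact properties. They do not suffice here, because simulating a machine step by step costs the model almost nothing in TV if it cheats at one step among many. Our result has a constant gap, like the uncomputability theorems for nonlocal games (Ji et al., 2020) and subgroup tests (Bowen et al., 2024a,b), on which the proof does not rely. We know of no earlier result of this kind for identified sets.

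\paragraph{Tools.}
The noise in Theorem~\ref{thm:scalar} is a use of F\o lner (1955) averaging, and its description of limiting sign patterns is the classical one for ordered vector spaces (Robbiano, 1985). Theorem~\ref{thm:joint} adapts a standard device of ergodic optimization (Jenkinson, 2006). Lemma~\ref{lem:line} rests on the paradox behind Hausdorff (1914) and von Neumann (1929), and resembles the linearity test of Blum, Luby, and Rubinfeld (1993). Lemma~\ref{lem:digit} uses arithmetic without carries, as in Jones and Matijasevi\v c (1984), and an elementary relative of the dictator theorem in Filmus (2016).

\subsection{Notation}

For probability measures, $\|\mu-\mu'\|=\sup_F|\mu(F)-\mu'(F)|$. For vectors, $|\cdot|$ is the maximum norm. The distribution of $U$ is $\law(U)$, and $K\mu$ is the image of $\mu$ under a probability kernel $K$. Signs take values in $\{-1,0,1\}$. An affine function is \emph{rational} if its coefficients are rational.

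\section{Model}

The covariate path $X=(X_1,\dots,X_T)$ takes values in a finite set $\mathcal X$. The latent variables are fixed effects $A\in\R^m$ and errors $V=(V_1,\dots,V_T)$, with $V_t\in\R^d$ and $T\ge2$. The output is $Z=(Y,X)\in\mathcal Z$, and $\mu^*$ is its true distribution.

\begin{asm}\label{asm:index}
At the value $\theta$ under consideration, and for each $x\in\mathcal X$, the outcome $Y$ is a known function of the signs of finitely many known rational affine functions of $(A,V)$, called the indices.
\end{asm}

\begin{asm}\label{asm:stat}
The distribution of $(X,A,V)$ is unrestricted except for one of the following:
\begin{align}
V_t\mid(A,X)&\eqd V_1\mid(A,X),\quad t=2,\dots,T,\tag{CS}\\
(V_2,\dots,V_T)\mid(A,X)&\eqd(V_1,\dots,V_{T-1})\mid(A,X),\tag{JS}\\
V_t\mid(A,X^t)&\eqd V_1\mid(A,X_1),\quad t=2,\dots,T,\tag{SE}
\end{align}
where $X^t=(X_1,\dots,X_t)$. Such a distribution is called admissible.
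\end{asm}

These are conditional stationarity, joint stationarity, and sequential exogeneity. The first two coincide when $T=2$, and the first and third coincide without covariates. CS and JS are linear in the distribution of $(X,A,V)$, so they give a linear-in-measures representation in BLM's sense. Under SE we include in $A$ a coordinate that enters no index. It can label the components of a mixture, so the set of output distributions is convex in all three cases.

Let $h(\phi)$ be the supremum of $\E\phi(Z)$ over admissible distributions. The ADF is
\begin{equation}\label{eq:adf}
D(\theta)=\max_{\phi\in[0,1]^{\mathcal Z}}\bigl\{\E_{\mu^*}\phi-h(\phi)\bigr\}.
\end{equation}
By the minimax theorem, it is the TV distance from $\mu^*$ to the set of output distributions. As in BLM, the identified set is $\{\theta:D(\theta)=0\}$.

\begin{defi}
The ADF is \emph{computable} on a class of models if one algorithm, given a model in the class at $\theta$, a rational $\mu^*$, and a rational $\varepsilon>0$, returns an interval of length at most $\varepsilon$ that contains $D(\theta)$.
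\end{defi}

A distribution that almost satisfies CS or SE can be made admissible at small cost.

\begin{lemma}[Resampling]\label{lem:repair}
Let $(C,U)$ be a random vector and $F$ a conditional distribution for $U$ given $C$. One can draw $U'$, given $(C,U)$, so that $U'\mid C\sim F$ and $\Pr(U'\ne U)=\|\law(C,U)-\law(C)\otimes F\|$.
\end{lemma}
\begin{proof}
Given $C$, use the maximal coupling of $\law(U\mid C)$ and $F$.
\end{proof}

Applying the lemma to one period's error leaves $X$, $A$, and the other errors unchanged, so periods can be treated one at a time.

\section{Examples}

\begin{example}[Habit persistence and state dependence]\label{ex:habit}
Following Heckman (1981), let $Y_t=\one\{Y_t^*\ge0\}$ and
\[
Y_t^*=X_t'\beta+\gamma Y_{t-1}+\rho Y_{t-1}^*+A_1-V_t,\qquad Y_0^*=A_2 .
\]
For each possible outcome history, $Y_t^*$ is affine in $(A,V_1,\dots,V_t)$. Assumption~\ref{asm:index} therefore holds with $d=1$ when the covariate values and $\theta=(\beta,\gamma,\rho)$ are rational. BLM formulate habit persistence with normal errors, whereas the error distribution here is unknown. Ordered outcomes, moving-average terms, and individual-specific slopes on $X_t$ can be added without changing $d$.
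\end{example}

\begin{example}[Several outcomes with moving-average errors]\label{ex:system}
A unit makes several binary choices in each period:
\begin{equation}\label{eq:system}
Y_{jt}=\one\{c_{jt}(\theta)+\alpha_{jt}'A+\lambda_{jt}'V_t+\psi_{jt}'V_{t-1}\ge0\},\qquad\psi_{j1}=0 .
\end{equation}
The loadings are known and rational, and the errors are vectors. The number of choices may vary with $t$.
\end{example}

\section{Convergence}

\subsection{Scalar errors}

Under CS, we define two sequences of programs. Each minimizes the TV distance between $\mu^*$ and the output distribution.

The \emph{upper program} uses admissible distributions under which every coordinate of $(A,V)$ is a multiple of $1/k!$ in $[-k,k]$. Call its value $\overline D_k$. This is BLM's column-certified program on that support.

For the \emph{lower program}, enumerate the rational affine functions on $\R^{m+d}$, and let $\mathcal P_k$ be the partition generated by the signs of the first $k$. Leave the support unrestricted, and replace CS by
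\[
\Pr\bigl(X=x,(A,V_t)\in F\bigr)=\Pr\bigl(X=x,(A,V_1)\in F\bigr)\qquad\text{for all }x,\ t,\ F\in\mathcal P_k .
\]
Call the value $\underline D_k$. The objective and constraints involve only the probabilities of finitely many polyhedral cells, and linear programming determines which cells are nonempty. Both programs are thus finite, and $\underline D_k\le D(\theta)\le\overline D_k$.

\begin{thm}[Convergence]\label{thm:scalar}
Let Assumptions~\ref{asm:index} and~\ref{asm:stat} hold with $d=1$.
\begin{enumerate}
\item[(a)] Under CS, $\underline D_k\uparrow D(\theta)$ and $\overline D_k\downarrow D(\theta)$. Hence the ADF is computable, and $\theta$ is outside the identified set if and only if $\underline D_k>0$ for some $k$.
\item[(b)] Under SE, the ADF is computable.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:pos}.
\end{proof}

The main obstacle is that solutions of the lower programs need not converge to a distribution. Mass can escape to infinity or approach a threshold from one side, and it can do so on several scales at once. The proof realizes any such limit by actual random variables with almost equal marginal distributions.

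\subsection{Two periods and joint stationarity}

Let $q_{\phi,x}(a,v_1,\dots,v_T)$ be the value of $\phi(Z)$ at $(x,a,v)$, and define
\[
H_k(\phi)=\max_{x,\,a,\,v_1,\dots,v_{k+T-1}}\ \sum_{i=1}^kq_{\phi,x}(a,v_i,\dots,v_{i+T-1}).
\]
Enumerating the feasible sign patterns expresses $H_k$ as a maximum of finitely many linear functions of $\phi$.

\begin{thm}[Explicit enclosure]\label{thm:joint}
Under Assumption~\ref{asm:index} and JS, for every $d$, $k$, and $\phi\in[0,1]^{\mathcal Z}$,
\[
\frac{H_k(\phi)}{k+T-1}\le h(\phi)\le\frac{H_k(\phi)}{k}.
\]
Substitution in \eqref{eq:adf} gives two finite linear programs that enclose $D(\theta)$ in an interval of length at most $(T-1)/k$. In particular, the ADF is computable under CS when $T=2$.
\end{thm}
\begin{proof}
Given $(A,X)$, extend an admissible $V$ to a stationary Markov chain of order $T-1$. Every window of length $T$ has the distribution of $V$, so $k\,\E\phi(Z)\le H_k(\phi)$. Conversely, fix $(x,a)$ at a maximizer, repeat the maximizing string periodically, and read $T$ consecutive terms from a uniformly random starting point. The result satisfies JS. Of the $k+T-1$ windows, $k$ contribute $H_k(\phi)$ in total and the others contribute nonnegative amounts. The length bound follows from $H_k\le k$.
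\end{proof}

\section{Uncomputability}

\subsection{Main result}

A real number is \emph{left-computable} if it is the limit of a computable increasing sequence of rationals. Some left-computable numbers cannot be approximated to arbitrary prescribed accuracy by any algorithm (Specker, 1949). The halting probability of Chaitin (1975) is one.

\begin{thm}[Uncomputability]\label{thm:main}
Let $\omega\in(0,1)$ be left-computable. There are a model of the form \eqref{eq:system} with $T=3$, no covariates, and a scalar $\theta$ entering one intercept, a rational distribution $\mu^*$, and a constant $\kappa>0$ such that, under CS or equivalently SE,
\[
D(\theta)=0\quad\text{for }\theta<\omega,\qquad D(\theta)\ge\kappa\quad\text{for }\theta\ge\omega .
\]
If $\omega$ is not computable, no algorithm returns $D(\theta)$ to within $\kappa/3$ at every rational $\theta$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:neg}, which also proves the remaining results of this section.
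\end{proof}

\subsection{Arithmetic from stationarity}

The construction verifies a statement about the fixed effects $a$ by asking for one distribution that is almost invariant under several affine relations.

\begin{defi}[Check]
A \emph{check} consists of a state space $\R^n$, finitely many \emph{side conditions}, and finitely many \emph{moves}. A side condition is a rational affine equality or inequality, weak or strict, in $a$. A move is a condition on $a$ and two states $u,u'$. It consists of finitely many weak rational affine inequalities and one vector equation
\[
\ell(a,u,u')=\sigma\,o(a)\quad\text{for some }\sigma\in\{-1,1\}.
\]
Here $\ell$ and $o$ are rational affine, and each coordinate of $o$ is either identically zero or positive under the side conditions. The move is \emph{signed} if $o\not\equiv0$.

A distribution $P$ on $\R^n$ \emph{passes at $a$ with error $\varepsilon$} if the side conditions hold and, for each move, some pair $(U,U')$ with both marginals $P$ satisfies the move with probability at least $1-\varepsilon$. It passes \emph{fairly} if, in addition, the pair for each signed move satisfies it almost surely with $\sigma$ uniform on $\{-1,1\}$.
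\end{defi}

The first check verifies that $(p,q)$ is proportional to $(M,M')$, where each of these is a fixed effect or a rational constant. Its side conditions are $M,M'>0$, and its state is $(x,y)\in\R^2\times\R^2$. Let $S(x_1,x_2)=(-x_2,x_1)$ and $R(x_1,x_2)=(-x_2,x_1+x_2)$, which have orders four and six. The two moves are
\begin{align}
x'&=Sx+(p,0),& y'&=Sy+(q,0),\label{eq:S}\\
x'&=Rx+\sigma(0,M),& y'&=Ry+\sigma(0,M').\label{eq:R}
\end{align}

\begin{lemma}[Proportionality]\label{lem:line}
(a) If some $P$ passes with error less than $1/48$, then $qM=pM'$.
(b) If $M,M'>0$ and $qM=pM'$, some $P$ passes fairly with error $|p|/(2M)$.
\end{lemma}

The threshold $1/48$ does not depend on the size of $qM-pM'$. The second check has the same feature. For an integer $b$, let
\[
J=\begin{pmatrix}b^{-1}&0&0\\b^{-1}&b^{-1}&0\\0&0&b^{-2}\end{pmatrix},\qquad e=\begin{pmatrix}1\\0\\1\end{pmatrix},\qquad\text{so that}\quad J^ne=\begin{pmatrix}b^{-n}\\nb^{-n}\\b^{-2n}\end{pmatrix}.
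\]

\begin{lemma}[Digits]\label{lem:digit}
There are an integer $b\ge16$, a constant $\varepsilon_0\in(0,1/48)$, and a check on $Q\in\R^3$, with side conditions $Q_1,Q_2,Q_3>0$, such that:
\begin{enumerate}
\item[(a)] If some $P$ passes with error $\varepsilon_0$ and $Q_3=Q_1^2$, then $Q=J^ne$ for an integer $n\ge1$.
\item[(b)] If $Q=J^ne$ for an integer $n\ge1$, some $P$ passes fairly with error zero.
\end{enumerate}
\end{lemma}

In part (a), the ratio $Q_2/Q_1$ is a positive integer, and $\varepsilon_0$ does not depend on its size. It remains to turn checks into a panel model.

\begin{lemma}[Three periods]\label{lem:three}
For every check with $r$ moves there are a model of the form \eqref{eq:system} with $T=3$ and a rational $\mu^*$ whose ADF under CS has the following properties. The intercepts of the side conditions enter only as intercepts of indices and do not affect $\mu^*$.
\begin{enumerate}
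\item[(a)] If, for every $\varepsilon>0$, some $P$ passes fairly at some $a$ with error $\varepsilon$, then $D=0$.
\item[(b)] If no $P$ passes at any $a$ with error $\varepsilon_0<1$, then $D\ge\varepsilon_0/(2r)$.
\end{enumerate}
\end{lemma}

\subsection{Discussion}

The lower programs already fail in a small model.

\begin{prop}\label{prop:four}
There are a model of the form \eqref{eq:system} with $T=3$, $m=2$, and $d=4$, and a two-point distribution $\mu^*$, such that under CS, $D\ge1/48$ but $\underline D_k=0$ for every $k$.
\end{prop}

\begin{remark}[Robustness]
The ADF is $1$-Lipschitz in $\mu^*$. By Lemma~\ref{lem:repair}, allowing CS to fail by $\eta$ in TV, summed over periods, lowers the ADF by at most $\eta$. The gap in Theorem~\ref{thm:main} therefore survives small TV perturbations of both the data and the restriction.
\end{remark}

\begin{remark}[The boundary]
By Theorem~\ref{thm:joint}, three is the least number of periods at which uncomputability occurs under CS, and strengthening CS to JS removes it. We do not know the least error dimension at which it occurs, or whether Theorem~\ref{thm:scalar} holds for $d=2$ or $3$. We have not treated models that require the errors to have a density.
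\end{remark}

\section{Inference}

Suppose that $Z_1,\dots,Z_n$ are i.i.d.\ from $\mu^*$, and that the indices can be computed from a rational $\theta$. A test is \emph{computable} if an algorithm maps $n$, a rational $\theta$, and the sample to a rational rejection probability. This allows for finitely many bootstrap draws. Let $\pi_n(\theta)$ be the overall rejection probability under $\mu^*$, and fix a rational $\alpha\in(0,1)$.

\begin{cor}\label{cor:inf}
\begin{enumerate}
\item[(a)] For a model covered by Theorem~\ref{thm:scalar} or~\ref{thm:joint}, some computable test has size at most $\alpha$ for every $n$ and $\mu^*$, and has power tending to one whenever $\sqrt n\,D(\theta)\to\infty$.
\item[(b)] In the model of Theorem~\ref{thm:main} with $\omega$ uncomputable, let a computable test satisfy $\limsup_n\sup_{\theta<\omega}\pi_n(\theta)\le\alpha$. For every $\alpha'>\alpha$ there is $\delta>0$ such that $\limsup_n\pi_n(\theta)\le\alpha'$ for all rational $\theta\in(\omega,\omega+\delta)$.
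\end{enumerate}
\end{cor}
\begin{proof}
See Appendix~\ref{app:inf}.
\end{proof}

BLM prove uniform coverage and power for a test defined through the exact sample ADF, and they implement a conservative version based on certified bounds. Part (b) is consistent with both results. It shows that in some models no implementation can keep the coverage and the power together.

\appendix
\section{Proofs}

\subsection{Scalar errors}\label{app:pos}

Theorem~\ref{thm:scalar} follows from two approximation lemmas. Each changes all marginal distributions by approximately the same kernel, and so approximately preserves every linear relation among them.

Consider $N$ scalar errors. Let $E$, $E'$, and $B$ be the $\Q$-vector spaces of rational affine functions of $(a,v_1,\dots,v_N)$, of $(a,v)$ with $v$ scalar, and of $a$. A point of $\R^{m+N}$ can be identified with a $\Q$-linear map $w\colon E\to\R$ with $w(1)=1$. Its sign pattern is $(\sgn w(g))_{g\in E}$. Let $\mathcal S$ be the closure of the set of sign patterns in the compact metrizable space $\{-1,0,1\}^E$, and define $\mathcal S'$ from $E'$ in the same way. Let $\mathrm{pr}_t\colon\mathcal S\to\mathcal S'$ restrict a pattern to functions of $(a,v_t)$.

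\begin{lemma}[Realizing limits]\label{lem:realize}
Let $\Pi$ be a distribution on $\mathcal S$, with image $\Pi_t$ under $\mathrm{pr}_t$. There are random vectors $(A^L,V^L)$ and kernels $K_L$ from $\mathcal S'$ to $\R^{m+1}$ such that, as $L\to\infty$, the sign pattern of $(A^L,V^L)$ converges in distribution to $\Pi$ and
\[
\|\law(A^L,V_t^L)-K_L\Pi_t\|\to0,\qquad t=1,\dots,N .
\]
\end{lemma}

\begin{proof}
\emph{Step one: the levels of a pattern.}
For $s\in\mathcal S$ there are $\Q$-linear maps $e_1,\dots,e_r\colon E\to\R$ such that the spaces $E_0=E$ and $E_i=E_{i-1}\cap\ker e_i$ strictly decrease and $s(g)$ is the sign of the first nonzero $e_i(g)$, with $s(g)=0$ on $E_r$. To see this, take points whose patterns converge to $s$. If $s$ does not vanish on $E_{i-1}$, restrict the points to $E_{i-1}$, scale them to unit length, and let $e_i$ be a limit point. Then $e_i(g)>0$ implies $s(g)=1$ for $g\in E_{i-1}$. The dimension falls at each step, so the process ends.

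The restriction of $e_i$ to $E_{i-1}$ is unique up to a positive factor, since two nonzero maps that are not positively proportional have opposite signs at some rational $g$. Hence the spaces $E_i$ are unique. The extension of $e_i$ outside $E_{i-1}$ is arbitrary.

\emph{Step two: separating the fixed effects.}
Apply step one to the restriction $s|_B$ to get maps $f_1,\dots,f_c$ and spaces $B_0\supset\dots\supset B_c$, chosen as functions of $s|_B$ alone. Since $s(1)=1$, the constant function leaves these spaces at some level $j_0$. Scale and extend the maps so that $f_j(1)=\one\{j=j_0\}$.

By uniqueness, $B\cap E_i$ decreases at exactly $c$ levels $i_1<\dots<i_c$, and $e_{i_j}$ is a positive multiple of $f_j$ on $B_{j-1}$. Call the other levels \emph{free}, and set $i_0=0$ and $i_{c+1}=r+1$. Linear maps on $E_{i-1}$ and $B$ that agree on the intersection have a common extension. We may therefore arrange that $e_{i_j}=f_j$ on $B$, and $e_i=0$ on $B$ for free $i$. For $j=0,\dots,c$, choose a $\Q$-linear $\xi_j\colon E\to\R$ whose kernel is exactly $E_{i_j}+B$. It exists because $\R$ has infinite dimension over $\Q$.

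\emph{Step three: a random point.}
Let $t_j=\exp(-3L(j-j_0))$ and $\tau_j=t_j\exp(-L-LU_j)$. Here the $U_j$ are uniform on $[0,1]$, the $\sigma_j$ below are uniform on $\{-1,1\}$, and all are independent. Define
\[
w=\sum_{j=1}^ct_je_{i_j}+\sum_{j=0}^c\tau_j\Bigl(\sigma_j\xi_j+\sum_{i_j<i<i_{j+1}}L^{-i}e_i\Bigr).
\]
On $B$ this equals $\sum_jt_jf_j$. So $w(1)=1$, and the fixed effect $a_L$ of the point $w$ is a nonrandom function of $s|_B$.

If $g\in E_r$, then $w(g)=0$. If $g\in E_{i-1}\setminus E_i$, then all $e_{i'}$ with $i'<i$ and all $\xi_j$ with $i_j<i$ vanish at $g$. The term containing $e_i$ dominates the remaining ones, uniformly in the random draws. Thus $\sgn w(g)=s(g)$ for all large $L$.

\emph{Step four: marginal distributions.}
We use two properties of $\tau_j$. Its logarithm is uniform on an interval of length $L$, so multiplication by $z>0$ changes its distribution by at most $|\log z|/L$. Its density has total variation at most $2\exp(2L)/(Lt_j)$, so adding an independent variable of size $O(t_{j+1})$ changes its distribution by $o(1)$.

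Fix $t$, and regard $v_t$ as an element of $E$. If $v_t\in E_r+B$, write $v_t=g+u$ with $g\in B$ and $u\in E_r$. Otherwise let $i$ be the first level with $v_t\notin E_i+B$, and write $v_t=g+u$ with $g\in B$ and $u\in E_{i-1}\setminus E_i$. In both cases take the first suitable $g$ in a fixed enumeration of $B$. Then $w(v_t)=g(a_L)+w(u)$, and there are three cases.
\begin{enumerate}
\item[(i)] If $u\in E_r$, then $w(u)=0$.
\item[(ii)] If $i_j<i<i_{j+1}$, then $w(u)=z_L\tau_j+O(t_{j+1})$, where $z_L\sim L^{-i}e_i(u)$ is nonrandom and the remainder is independent of $\tau_j$. So $w(u)$ is within $o(1)$ in TV of $s(u)\tau_j$.
\item[(iii)] If $i=i_j$, then $w(u)=t_je_i(u)+\tau_j(\sigma_j\xi_j(u)+z_L)+O(t_{j+1})$. Here $\xi_j(u)\ne0$, $z_L\to0$ is nonrandom, and the remainder is independent of $(\sigma_j,\tau_j)$. So $w(u)$ is within $o(1)$ in TV of $t_je_i(u)+\sigma_j\tau_j$.
\end{enumerate}

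These approximating distributions depend only on $\mathrm{pr}_ts$. Indeed, identify $E'$ with $B+\Q v_t$. After repetitions are deleted, the spaces $E'\cap E_i$ are those that step one assigns to $\mathrm{pr}_ts$. Also, $v_t\in E_i+B$ if and only if $v_t\in(E'\cap E_i)+B$. Hence $\mathrm{pr}_ts$ determines the case, $j$, $g$, and $s(u)$. In case (iii) it determines $e_i$ on $E'\cap E_{i-1}$ up to scale, and the requirement $e_i=f_j$ on $B_{j-1}$ fixes the scale. Define $K_L(\cdot\mid\mathrm{pr}_ts)$ as the distribution of $(a_L,g(a_L)+\zeta)$, where $\zeta$ is the approximating variable in (i), (ii), or (iii).

\emph{Step five: integration.}
The choices of $(f_j)$, $(e_i)$, and $(\xi_j)$ are finite lists of real numbers subject to Borel conditions. They can be made universally measurable by the Jankov--von Neumann theorem, which gives every analytic subset of a product of Polish spaces a universally measurable selection on its projection (Kechris, 1995, Theorems 18.1 and 21.10). Draw $s$ from $\Pi$ and let $(A^L,V^L)$ be the point $w$. Steps three and four and dominated convergence give both claims.
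\end{proof}

\begin{lemma}[Finite support]\label{lem:finite}
Fix $a\in\R^m$, a random $V\in\R^N$, finitely many indices, and $\varepsilon>0$. There are a rational $a'$, a random vector $V'$ with finitely many rational values, and a kernel $K$ on $\R$ such that the signs of the indices at $(a',V')$ and $(a,V)$ agree with probability at least $1-\varepsilon$, and $\|\law(V_t')-K\law(V_t)\|\le2\varepsilon$ for all $t$.
\end{lemma}

\begin{proof}
Call $z$ an atom if some $V_t$ equals $z$ with positive probability. Choose a finite set $\Lambda$ of atoms such that, with probability greater than $1-\varepsilon$, no coordinate of $V$ is an atom outside $\Lambda$. Partition $\R^N$ by the signs of the indices at $a$ and of the functions $v_t-z$, $z\in\Lambda$. Each cell is relatively open, and its direction space is rational. Discard cells of probability zero, and cells on which some coordinate is constant at a value outside $\Lambda$. On a cell of positive probability such a value is an atom, so the remaining cells have probability greater than $1-\varepsilon$. On each of them choose an integer direction $\xi$ with $\xi_t\ne0$ exactly for the coordinates that are not in $\Lambda$.

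Take a rational $r>0$ so small that the following \emph{good event} has probability greater than $1-\varepsilon$: the cell of $V$ remains, $|V|\le1/r$, and $V\pm2r\xi$ lie in that cell. Let $\tau$ be symmetric with $\log|\tau|$ uniform on $[\log r-L,\log r]$. Let $G=\prod_pp^{k_p}$, where $p$ ranges over the primes that divide a nonzero $\xi_t$ and the $k_p$ are uniform on $\{0,\dots,L\}$. Take $V$, $\tau$, and the $k_p$ independent. For large $L$, the pair $(\xi_t\tau,|\xi_t|G)$ is within $\varepsilon/2$ of $(\tau,G)$ in TV for every nonzero $\xi_t$. Choose $\delta>0$ so that a shift of size at most $2\delta$ changes $\law(\tau)$ by at most $\varepsilon/2$.

On the good event, replace $V$ by one of finitely many good points $w$ in the same cell and within distance $\delta$. Then move $a$, the elements of $\Lambda$, and these points by at most $\delta$ to rational values, keeping the signs of all the defining functions at $w\pm2r\xi$. This is possible because rational points are dense in the solution set of a rational linear system.

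Choose an integer $n$ so large and so divisible that $G/n\le r$ and $w_t\in(|\xi_t|G/n)\Z$ for all values of $G$ and $w$ and all $t$ with $\xi_t\ne0$. Let $\hat\tau$ be the multiple of $G/n$ nearest to $\tau$. Set $V'=w+\hat\tau\xi$ on the good event and $V'=0$ otherwise. Since $|\hat\tau|\le2r$, the signs are preserved on the good event.

Let $K$ send each element of $\Lambda$ to its rational replacement, and every other $v$ to $v+\tau$ rounded to the nearest multiple of $G/n$. On the good event, if $V_t\in\Lambda$, then $V_t'$ is its replacement. Otherwise $V_t'$ is almost surely $w_t+\xi_t\tau$ rounded to the nearest multiple of $|\xi_t|G/n$. Given $V$, its distribution is then within $\varepsilon$ of $K(\cdot\mid V_t)$. The complement of the good event adds at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
\emph{Part (a).}
Both sequences are monotone because the partitions and the grids are nested.

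Take a solution of each lower program. Along a subsequence, the joint distribution of $X$ and the sign pattern of $(A,V)$ converges on the compact space $\mathcal X\times\mathcal S$. Events involving finitely many signs are both open and closed, so their probabilities converge. The limit therefore has an output distribution at distance $\lim\underline D_k$ from $\mu^*$. For each $x$ of positive limiting probability, its conditional distribution $\Pi$ satisfies $\Pi_1=\dots=\Pi_T$. Lemma~\ref{lem:realize} gives $(A^L,V^L)$ with approximately the same outputs and with $\|\law(A^L,V_t^L)-\law(A^L,V_1^L)\|\to0$. Lemma~\ref{lem:repair} makes CS exact at vanishing cost. Hence $D(\theta)\le\lim\underline D_k$.

For the upper programs, condition on $(X,A)$. The mean of a bounded random vector lies in the convex hull of its values, so each output distribution is a finite mixture of output distributions with constant $(X,A)$. Apply Lemma~\ref{lem:finite} and then Lemma~\ref{lem:repair} to each component. Resampling uses only values of $V_1'$, so the support stays finite and rational. The mixture of the resulting distributions satisfies CS, is feasible for large $k$, and has an output distribution within $4T\varepsilon$ of the original. Hence $\lim\overline D_k\le D(\theta)$.

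\emph{Part (b).}
The objective in \eqref{eq:adf} is $2$-Lipschitz in $\phi$, so it suffices to approximate $h(\phi)$ for rational $\phi$. Let $h_\nu(\phi)$ be the supremum over admissible distributions in which $X$ has distribution $\nu$ and is independent of $A$. Conditioning on $A$ gives $h=\sup_\nu h_\nu$.

Replace $\nu$ by $\nu'$ while keeping the distribution of $V$ given $(A,X)$. This changes the joint distribution by $\eta=\|\nu-\nu'\|$. By Lemma~\ref{lem:repair} with $C=(A,X^t)$, the original conditional distribution of each $V_t$ can be restored at cost $2\eta$. Thus $|h_\nu-h_{\nu'}|\le(2T+1)\eta$, and it suffices to approximate $h_\nu(\phi)$ on a finite grid of rational $\nu$.Fix such a $\nu$. Represent the errors by vectors $V^x\in\R^T$, one for each covariate path, so that there are $N=T|\mathcal X|$ scalar errors. The objective is $\sum_x\nu(x)\E q_{\phi,x}(A,V^x)$. SE says that, for each history $x^t$ of positive probability,
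\[
\sum_{\tilde x}\nu(\tilde x\mid x^t)\law(A,V_t^{\tilde x})=\sum_{\tilde x}\nu(\tilde x\mid x_1)\law(A,V_1^{\tilde x}).
\]
Imposing these equalities only on $\mathcal P_k$ gives a finite linear program that bounds $h_\nu(\phi)$ from above. Imposing them on the $k$th grid gives one that bounds it from below. Lemmas~\ref{lem:realize} and~\ref{lem:finite} preserve the equalities up to an arbitrarily small TV error, which Lemma~\ref{lem:repair} with $C=(A,X^t)$ removes. As in part (a), both bounds converge to $h_\nu(\phi)$. Increase $k$ until they are close enough.
\end{proof}

\subsection{Uncomputability}\label{app:neg}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
\emph{Part (a).}
Let $\delta=y-(M'/M)x$ and $\lambda=(q-pM'/M)/2$, and suppose that $\lambda\ne0$. Move \eqref{eq:S} gives $\delta'=S\delta+(2\lambda,0)$, which is a quarter turn about $(\lambda,\lambda)$. Move \eqref{eq:R} gives $\delta'=R\delta$. Replacing $\delta$ by $-\delta$ if needed, assume that $\lambda>0$. If $P$ passes with error $\varepsilon$, each of these two maps changes the distribution $\pi$ of $\delta$ by at most $\varepsilon$.

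Let $F=[\lambda,\infty)^2$. Its four quarter turns about $(\lambda,\lambda)$ cover the plane, so $1\le4\pi(F)+6\varepsilon$. It lies in the open positive quadrant, whose six images under powers of $R$ are disjoint, so $6\pi(F)-15\varepsilon\le1$. Together these give $\varepsilon\ge1/48$.

\emph{Part (b).}
Let $x$ be uniform on $[-M,M]^2$ and $y=(M'/M)x$. Move \eqref{eq:S} preserves this relation and shifts the square by $(p,0)$, which changes the distribution by at most $|p|/(2M)$. In \eqref{eq:R}, take $\sigma=-\sgn(x_1+x_2)$, which is uniform. For fixed $x_2$, the map $x_1\mapsto x_1+x_2+\sigma M$ is a translation of $[-M,M]$ modulo $2M$. This move therefore preserves the distribution exactly.
\end{proof}

The digit check needs a fact about sign vectors. Let $\mathcal B$ be the set of $\chi\in\{-1,1\}^{32}$ whose entries sum to zero.

\begin{lemma}\label{lem:sign}
Let $\mathcal G\subset\mathcal B$, and suppose that $\mathcal B\setminus\mathcal G$ contains no orthogonal pair. Then $\mathcal G$ and $\mathcal B$ have the same span, and a linear functional with values in $\{-1,1\}$ on $\mathcal G$ has values in $\{-1,1\}$ on $\mathcal B$.
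\end{lemma}
\begin{proof}
The $31$ nonconstant rows of the Sylvester--Hadamard matrix of order $32$ are pairwise orthogonal elements of $\mathcal B$. After a uniformly random permutation of the coordinates, each is uniform on $\mathcal B$, and at most one lies outside $\mathcal G$. So $|\mathcal B\setminus\mathcal G|\le|\mathcal B|/31$.

Suppose that $\chi\mapsto w'\chi$ takes at most two values on $\mathcal G$, and that $w_i\ne w_j$ and $w_k\ne w_l$ for four distinct indices. The vectors with $\chi_i\ne\chi_j$ and $\chi_k\ne\chi_l$ form a fraction $\frac{16}{31}\cdot\frac{15}{29}>\frac14$ of $\mathcal B$. Swapping within the two pairs divides them into groups of four, on each of which $w'\chi$ takes at least three values. So more than $1/16$ of $\mathcal B$ lies outside $\mathcal G$, a contradiction.

Hence, if $w'\chi$ takes at most two values on $\mathcal G$, all entries of $w$ but at most one are equal. Then $w'\chi=\lambda\chi_i$ on $\mathcal B$ for some $\lambda$ and $i$. If the functional vanishes on $\mathcal G$, then $\lambda=0$. If its values on $\mathcal G$ are $\pm1$, then $|\lambda|=1$.
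\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:digit}]
\emph{Constants.}
Choose an integer $C\ge1$ with two properties for each of the finitely many $\mathcal G\subset\mathcal B$ that have the same span as $\mathcal B$. First, the linear relations among the elements of $\mathcal G$ are spanned by integer relations of $\ell^1$ norm at most $C$. Second, each $\chi\in\mathcal B$ is a combination of elements of $\mathcal G$ with coefficients of $\ell^1$ norm at most $C$. Set $b=16C$. The operator norm of $J$ is $2/b$, so
\begin{equation}\label{eq:contract}
|J(\pm e+z)|\le1/(4C)\qquad\text{whenever }|z|\le1/4 .
\end{equation}

\emph{Depth.}
For $n\ge0$, let
\[
\mathcal K_n=\Bigl\{\sum_{i=1}^nd_iJ^ie+J^nz:\ d_i\in\{-1,1\},\ |z|\le1/(4C)\Bigr\}.
\]
By \eqref{eq:contract}, these sets are nested. Their intersection is $\mathcal K=\{\sum_{i\ge1}d_iJ^ie:d_i=\pm1\}$. For $z\in\mathcal K_0$, let $\dep(z)=\sup\{n:z\in\mathcal K_n\}$. Since $\mathcal K_{n+1}=J(\{-e,e\}+\mathcal K_n)$ and the two sets $\pm e+\mathcal K_0$ are disjoint,
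\begin{equation}\label{eq:depth}
\dep(Jz\pm Je)=\dep(z)+1\qquad\text{for }z\in\mathcal K_0 .
\end{equation}

\emph{The check.}
The state is $u=(u_1,\dots,u_{32})\in(\R^3)^{32}$. Write $u_\chi=\sum_k\chi_ku_k$, and call $u$ \emph{small} if $u_\chi\in\mathcal K_0$ for all $\chi\in\mathcal B$. Every move requires $u$ and $u'$ to be small. There is one move for each ordered orthogonal pair $(\chi,\psi)$ in $\mathcal B$:
\begin{equation}\label{eq:shift}
u'_\chi=Ju_\chi+\sigma Je,\qquad u'_\psi=u_\psi .
\end{equation}
The last move, for a fixed $\chi^0\in\mathcal B$, is
\begin{equation}\label{eq:flip}
u'_{\chi^0}=u_{\chi^0}+2\sigma Q .
\end{equation}

\emph{Part (b).}
Let $s_1,s_2,\dots$ be independent and uniform on $\{1,\dots,32\}$, and let $P$ be the distribution of the state with $u_k=\sum_i\one\{s_i=k\}J^ie$. Then $u_\chi=\sum_i\chi_{s_i}J^ie\in\mathcal K$. If $\chi$ and $\psi$ are orthogonal, $(\chi_{s_i})$ and $(\psi_{s_i})$ are independent sequences of independent uniform signs. Put a new uniform sign $\sigma$ in front of the first sequence and keep the second. Draw each $s_i'$ uniformly from the eight symbols that have the required pair of signs. The new state has distribution $P$ and satisfies \eqref{eq:shift}. For \eqref{eq:flip}, replace $s_n$ by a uniformly drawn symbol at which $\chi^0$ has the opposite sign.

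\emph{Part (a), step one: a defect appears in an orthogonal pair.}
Let $u$ be small with $n=\min_\chi\dep(u_\chi)<\infty$. We claim that some orthogonal pair has both depths in $\{n,n+1\}$. Otherwise Lemma~\ref{lem:sign} applies to $\mathcal G=\{\chi:\dep(u_\chi)\ge k\}$, where $k=n+2$. For $\chi\in\mathcal G$, write $u_\chi=\sum_{i\le k}d_i(\chi)J^ie+J^kz_\chi$ with $z_\chi\in\mathcal K_0$.

Take an integer relation $\sum_{\mathcal G}c_\chi\chi=0$ of $\ell^1$ norm at most $C$. The first coordinate of $\sum c_\chi u_\chi=0$ reads
\[
\sum_{i\le k}g_ib^{-i}+zb^{-k}=0,
\]
where the integers $g_i=\sum c_\chi d_i(\chi)$ satisfy $|g_i|\le C$, and $|z|\le1/4$. A first nonzero $g_i$ would give $1\le C/(b-1)+1/4$, which is false. So each $d_i$ respects all linear relations on $\mathcal G$ and extends to a linear functional. By Lemma~\ref{lem:sign}, its values on $\mathcal B$ are $\pm1$.

Expressing any $\chi\in\mathcal B$ through $\mathcal G$ now gives $u_\chi=\sum_{i\le k}d_i(\chi)J^ie+J^kz$ with $|z|\le1/4$. By \eqref{eq:contract}, $\dep(u_\chi)\ge k-1=n+1$ for every $\chi$. This contradicts the definition of $n$.

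\emph{Step two: defects are unlikely.}
Let $P$ pass with error $\varepsilon$, and fix an orthogonal pair. Define $\Delta(u)=\dep(u_\chi)-\dep(u_\psi)$ when $u$ is small and both depths are finite. Events involving $\Delta$ include the requirement that it be defined. By \eqref{eq:depth}, move \eqref{eq:shift} raises $\Delta$ by one. Thus $P(\Delta\ge j+1)\ge P(\Delta\ge j)-\varepsilon$, that is, $P(\Delta=j)\le\varepsilon$ for every integer $j$.

The state is small with probability at least $1-\varepsilon$. By step one and a union bound over pairs and $j\in\{-1,0,1\}$, the probability that some $u_\chi$ lies outside $\mathcal K$ is at most $(1+3|\mathcal B|^2)\varepsilon$.

\emph{Step three: a single digit.}
Take $\varepsilon_0=1/(4+6|\mathcal B|^2)$. With positive probability, \eqref{eq:flip} holds with both $u_{\chi^0}$ and $u'_{\chi^0}$ in $\mathcal K$. Hence $Q=\sum_ig_iJ^ie$ with $g_i\in\{-1,0,1\}$. Since $Q_1>0$, there is a first nonzero digit, at some position $n$, and it equals one.

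Suppose that there is a next nonzero digit, at position $k>n$. Then $Q_1=b^{-n}+z$ with $b^{-k}/2\le|z|\le2b^{-k}$, and $|Q_3-b^{-2n}|\le2b^{-2k}$. The equation $Q_3=Q_1^2$ gives
\[
b^{-n-k}\le2b^{-n}|z|\le z^2+2b^{-2k}\le6b^{-2k}.
\]
So $b\le6$, a contradiction. Therefore $Q=J^ne$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Let each error consist of $r$ states, $V_t=(V_t^1,\dots,V_t^r)$. Say that \emph{success} occurs if
\begin{enumerate}
\item[(1)] $A$ satisfies the side conditions;
\item[(2)] $V_2^j=V_1^{j+1}$ for all $j$, with superscripts taken modulo $r$;
\item[(3)] $(A,V_2^j,V_3^j)$ satisfies move $j$, for all $j$.
\end{enumerate}
The outcomes of period $t$ record condition $(t)$. An inequality $g\ge0$ gets the index $g$, an inequality $g>0$ gets $-g$, and an equality $g=0$ gets both. A coordinate of a move's equation gets the four indices $\pm(\ell_i-o_i)$ and $\pm(\ell_i+o_i)$. The model has the form \eqref{eq:system}, and success is a function of $Y$.

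On success, each $o_i$ is identically zero or positive. So $Y$ is then a fixed function of the signs of the signed moves, the same for all values of $A$ and of the intercepts of the side conditions. Let $\mu^*$ be the distribution of this function under independent uniform signs.

\emph{Part (a).}
Set $A=a$, draw $V_2$ from $P^{\otimes r}$, and define $V_1$ by (2). Draw the $V_3^j$ given $V_2^j$ independently, using the pair for move $j$. All three errors have distribution $P^{\otimes r}$, and the output distribution is within $r\varepsilon$ of $\mu^*$.

\emph{Part (b).}
Condition an admissible distribution on $A=a$, and let success have conditional probability $1-\varepsilon>0$. Then the side conditions hold. By CS, the conditional distribution $P_j$ of $V_t^j$ does not depend on $t$. By (2), $\|P_j-P_1\|\le(r-1)\varepsilon$. By (3), a pair with both marginals $P_j$ satisfies move $j$ with probability at least $1-\varepsilon$. Resampling both members of each pair shows that $P_1$ passes with error $2r\varepsilon$. Hence $\varepsilon>\varepsilon_0/(2r)$. Success has probability one under $\mu^*$, so taking its indicator as $\phi$ in \eqref{eq:adf} gives the bound.
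\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set of pairs of positive integers with $n_1/n_2<\omega$ is computably enumerable. By the Davis--Putnam--Robinson--Matiyasevich theorem (Matiyasevich, 1970; Davis, 1973), every such set is a projection of the set of positive integer solutions of a polynomial equation with integer coefficients. Move negative terms to the other side and name each intermediate sum and product. This gives a finite system in positive integers $n_1,\dots,n_k$, with equations of the forms
\[
n_i=1,\qquad n_i=n_j,\qquad n_i+n_j=n_l,\qquad n_in_j=n_l,
\]
that can be solved for given $(n_1,n_2)$ if and only if $n_1/n_2<\omega$. Add a real unknown $\zeta$ with $\zeta n_2=n_1$ and $\zeta\ge\theta$. The enlarged system is solvable if and only if $\theta<\omega$.

We now build one check whose fixed effects are real variables $n_1,\dots,n_k,\zeta$ and auxiliary variables.
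\begin{itemize}
\item The affine conditions of the system, together with $n_i>0$, are side conditions.
\item For each $n_i$, include a digit check on a new vector $Q$, and add the product equations $Q_1Q_1=Q_3$ and $n_iQ_1=Q_2$.
\item For each product equation $\xi_1\xi_2=\xi_3$, introduce a new pair $(M,M')$. Include two proportionality checks that share this pair, with $(p,q)=(1,\xi_2)$ and $(p,q)=(\xi_1,\xi_3)$.
\end{itemize}
The state space is the product of the component state spaces, and each move constrains its own component. Let $r$ be the total number of moves.

Suppose that some $P$ passes with the error $\varepsilon_0$ of Lemma~\ref{lem:digit}. Its marginals pass the component checks. By Lemma~\ref{lem:line}(a), $M'/M=\xi_2$ and $\xi_3=\xi_1\xi_2$ for every product equation. By Lemma~\ref{lem:digit}(a), every $n_i$ is a positive integer. So the system is solvable and $\theta<\omega$.

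Conversely, let $\theta<\omega$ and take a solution. Set $Q=J^{n_i}e$ for each $i$. In each product equation $\xi_2>0$, so we may set $M'=\xi_2M$ with $M$ as large as we wish. Take the product of the distributions in Lemmas~\ref{lem:line}(b) and~\ref{lem:digit}(b), and hold the other components fixed during each move. This distribution passes fairly, with error tending to zero as $M\to\infty$.

The parameter appears only in the side condition $\zeta-\theta\ge0$. Lemma~\ref{lem:three} now gives the model and $\mu^*$, with $\kappa=\varepsilon_0/(2r)$. An approximation of $D(\theta)$ to within $\kappa/3$ would decide whether a rational $\theta$ is below $\omega$, and bisection would then compute $\omega$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
Set $M=1$, $p=0$, $A=(M',q)$, and $V_t=(x_t,y_t)$. Success means that $M'>0$, $q>0$, $(V_1,V_2)$ satisfies \eqref{eq:S}, and $(V_2,V_3)$ satisfies \eqref{eq:R}. Define the outcomes and $\mu^*$ as in the proof of Lemma~\ref{lem:three}. There is one signed move, so $\mu^*$ has two points. Since $qM\ne pM'$ on success, Lemma~\ref{lem:line}(a), applied conditionally on $A$, gives $D\ge1/48$.

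Now let $M'$ be uniform on $(0,1)$, let $x_1$ be independently uniform on $[-1,1]^2$, and let $y_1=M'x_1$. For a constant $q$, generate $V_2$ and $V_3$ by the two moves, with $\sigma$ as in the proof of Lemma~\ref{lem:line}(b). For every $q>0$, the output distribution is $\mu^*$. At $q=0$, the three pairs $(A,V_t)$ have the same distribution.

An affine function of $(M',q,x,y)$ is either a multiple of $q$ or restricts to a nonzero polynomial in $(M',x)$ on $\{q=0,\ y=M'x\}$. In the first case its sign is the same in all periods. In the second it is almost surely nonzero at $q=0$. So for each $F\in\mathcal P_k$, the differences between the probabilities $\Pr((A,V_t)\in F)$ vanish as $q\downarrow0$. A limit point of the finite vector of cell probabilities is feasible for the lower program and reproduces $\mu^*$.
\end{proof}

\subsection{Inference}\label{app:inf}

\begin{proof}[Proof of Corollary~\ref{cor:inf}]
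\emph{Part (a).}
Let $\hat\mu$ be the empirical distribution and $\hat D(\theta)$ the ADF at $\hat\mu$. Then $|\hat D(\theta)-D(\theta)|\le\|\hat\mu-\mu^*\|$. The right-hand side has mean at most $\frac12\sqrt{|\mathcal Z|/n}$. By the bounded differences inequality, it exceeds
\[
k_n=\frac{\sqrt{|\mathcal Z|}+\sqrt{2\log(1/\alpha)}}{2\sqrt n}
\]
with probability at most $\alpha$. Compute a lower bound on $\hat D(\theta)$ that is accurate to $1/n$, and reject if it exceeds a computed rational number in $[k_n,2k_n]$. Both claims follow.

\emph{Part (b).}
We may take $\alpha'$ rational. There is an integer $n_0$ such that $\pi_n(\theta)\le\alpha'$ for all $n\ge n_0$ and all rational $\theta<\omega$. Since $\mu^*$ is rational and $\mathcal Z$ is finite, $\pi_n(\theta)$ can be computed exactly. The set
\[
\mathcal R=\{\theta\in\Q:\pi_n(\theta)>\alpha'\text{ for some }n\ge n_0\}
\]
is therefore computably enumerable, and it lies in $(\omega,\infty)$ because $\omega$ is irrational. If its infimum were $\omega$, then $\omega$ would be the limit of computable sequences from both sides and would be computable. So $\mathcal R$ misses some interval $(\omega,\omega+\delta)$.
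\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bei, X., Chesher, A., and Rosen, A. M. (2026). Specification tests for binary response panel models. arXiv:2612.12378.
\item Blondel, V. D., Bournez, O., Koiran, P., Papadimitriou, C. H., and Tsitsiklis, J. N. (2001). Deciding stability and mortality of piecewise affine dynamical systems. \emph{Theoretical Computer Science}, 255.
\item Blum, M., Luby, M., and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. \emph{Journal of Computer and System Sciences}, 47.
\item Botosaru, I., Loh, I., and Muris, C. (2026). An adversarial approach to identification, computation, and inference in models with a linear-in-measures representation. arXiv:2609.32076.
\item Bowen, L., Chapman, M., Lubotzky, A., and Vidick, T. (2024a). The Aldous--Lyons conjecture I: Subgroup tests. arXiv:2408.00110.
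\item Bowen, L., Chapman, M., and Vidick, T. (2024b). The Aldous--Lyons conjecture II: Undecidability. arXiv:2501.00173.
\item Chaitin, G. J. (1975). A theory of program size formally identical to information theory. \emph{Journal of the ACM}, 22.
\item Chernozhukov, V., Fern\'andez-Val, I., Hahn, J., and Newey, W. (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica}, 81.
\item Chesher, A., Rosen, A. M., and Zhang, Y. (2026). The projection solution to the incidental parameter problem. arXiv:2607.10043.
\item Davis, M. (1973). Hilbert's tenth problem is unsolvable. \emph{American Mathematical Monthly}, 80.
\item Ekeland, I., Galichon, A., and Henry, M. (2010). Optimal transportation and the falsifiability of incompletely specified economic models. \emph{Economic Theory}, 42.
\item Filmus, Y. (2016). Friedgut--Kalai--Naor theorem for slices of the Boolean cube. \emph{Chicago Journal of Theoretical Computer Science}.
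\item F\o lner, E. (1955). On groups with full Banach mean value. \emph{Mathematica Scandinavica}, 3.
\item Gao, W. Y., and Wang, R. (2024). Identification in nonlinear dynamic panel models under partial stationarity. arXiv:2401.00264.
\item Gu, J., Russell, T. M., and Stringham, T. (2025). Counterfactual identification and latent space enumeration in discrete outcome models. Working paper.
\item Hatami, H., and Norine, S. (2011). Undecidability of linear inequalities in graph homomorphism densities. \emph{Journal of the American Mathematical Society}, 24.
\item Hausdorff, F. (1914). Bemerkung \"uber den Inhalt von Punktmengen. \emph{Mathematische Annalen}, 75.
\item Heckman, J. J. (1981). Statistical models for discrete panel data. In \emph{Structural Analysis of Discrete Data with Econometric Applications}. MIT Press.
\item Hettich, R., and Kortanek, K. O. (1993). Semi-infinite programming: Theory, methods, and applications. \emph{SIAM Review}, 35.
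\item Honor\'e, B. E., and Tamer, E. (2006). Bounds on parameters in panel dynamic discrete choice models. \emph{Econometrica}, 74.
\item Jenkinson, O. (2006). Ergodic optimization. \emph{Discrete and Continuous Dynamical Systems}, 15.
\item Ji, Z., Natarajan, A., Vidick, T., Wright, J., and Yuen, H. (2020). MIP$^*$ = RE. arXiv:2001.04383.
\item Jones, J. P., and Matijasevi\v c, Y. V. (1984). Register machine proof of the theorem on exponential Diophantine representation of enumerable sets. \emph{Journal of Symbolic Logic}, 49.
\item Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Khan, S., Ponomareva, M., and Tamer, E. (2023). Identification of dynamic binary response models. \emph{Journal of Econometrics}, 237.
\item Manski, C. F. (1987). Semiparametric analysis of random effects linear models from binary panel data. \emph{Econometrica}, 55.
\item Matiyasevich, Y. V. (1970). Enumerable sets are Diophantine. \emph{Soviet Mathematics Doklady}, 11.
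\item Mbakop, E. (2023). Identification in some discrete choice models: A computational approach. arXiv:2305.15691.
\item Robbiano, L. (1985). Term orderings on the polynomial ring. In \emph{EUROCAL '85}. Springer.
\item Schennach, S. M. (2014). Entropic latent variable integration via simulation. \emph{Econometrica}, 82.
\item Specker, E. (1949). Nicht konstruktiv beweisbare S\"atze der Analysis. \emph{Journal of Symbolic Logic}, 14.
\item Torgovitsky, A. (2019). Partial identification by extending subdistributions. \emph{Quantitative Economics}, 10.
\item von Neumann, J. (1929). Zur allgemeinen Theorie des Ma\ss es. \emph{Fundamenta Mathematicae}, 13.
\end{list}}

\end{document}
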